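# Topological Limits of Bilinear Heredity Reparametrizations for Interactions with an Exposure Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

An exposure may change the shape of a covariate's effect as well as its size. The `sail` method enforces heredity by writing each interaction as one multiplier times its main effects. This keeps every block update convex, but it cannot express most changes of shape. We determine how far the idea can be taken with m basis functions per covariate, k multipliers per interaction, and an arbitrary bilinear rule for combining multipliers with main effects.

A rule that reaches every hereditary model with k = m exists only for m = 1, 2, 4, 8 under strong heredity, and never under weak heredity. In general, 2m − O(log m) multipliers are necessary.

We then find the exact statistical cost of using fewer. We assume fixed dimension, Gaussian errors, an asymptotically block-orthogonal design, unit penalty weights, and bounded coefficients with the parents of each interaction bounded away from zero. The estimator must avoid false interactions with probability at least 1/2. When k ≥ m but k is below the required number, the best worst-case squared error over all rules, tunings and stationary points has order $n^{-1/3}$. The best average squared error has order $n^{-1/2}$, $n^{-2/3}$, $n^{-5/6}$, $n^{-1}\log n$ or $n^{-1}$, according to k − m and the residue of m modulo 8. Polynomial, complex, quaternion and octonion multiplication attain these rates.

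**Keywords:** Gene-environment interaction; Heredity property; Blockwise coordinate descent; Nonsingular bilinear map; Lower bound

## 1. Introduction

Interaction models are easier to interpret when an interaction appears only together with its main effects. One way to guarantee this is to make the interaction coefficient a product that has the main effects as factors. Choi et al. (2010) did so for scalar effects. Bhatnagar et al. (2023) carried the idea over to non-linear effects with their method `sail`, which they fit by a sequence of lasso and group lasso steps.

For non-linear effects the factors are vectors, so one must decide how to multiply them. We show that in most dimensions every multiplication rule without redundant parameters fails somewhere. The dimension of the set where it fails determines the best possible rate of convergence.

### 1.1. The additive interaction model

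Let $X_E\in\mathbb R^n$ be the exposure, and let $\Psi_j\in\mathbb R^{n\times m}$ hold m basis functions of covariate j. With centered columns and the intercept omitted, the model is

$$
Y=\beta X_E+\sum_{j=1}^p\Psi_j\theta_j+\sum_{j=1}^p(X_E\circ\Psi_j)\tau_j+\varepsilon=Z\eta+\varepsilon. \tag{1}
$$

The parameter $\eta=(\beta,\theta_1,\dots,\theta_p,\tau_1,\dots,\tau_p)$ has $2p+1$ groups, and $\eta^*$ denotes its true value. All norms are Euclidean or operator norms.

### 1.2. Strong and weak heredity

Define the *parent vector* $u_j\in\mathbb R^d$ as in Table 1. In both cases, $\eta$ is *hereditary* if $u_j=0$ implies $\tau_j=0$.

| Heredity | Parent vector $u_j$ | $d$ | Rule used by `sail` |
|---|---|---|---|
| Strong | $\beta\theta_j$ | $m$ | $\tau_j=\gamma_j\beta\theta_j$ |
| Weak | $(\theta_j,\beta)$ | $m+1$ | $\tau_j=\gamma_j(\beta\mathbf 1_m+\theta_j)$ |

**Table 1.** Parent vectors, and the rules of Bhatnagar et al. (2023), in which $\gamma_j$ is a scalar.

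A *link with k multipliers* is a linear map $A:\mathbb R^d\to\mathbb R^{m\times k}$ for which $A(u_j)$ is not a function of $\beta$ alone. It defines the reparametrization

$$
\tau_j=A(u_j)\gamma_j,\qquad \gamma_j\in\mathbb R^k. \tag{2}
$$

Both rules in Table 1 are links with $k=1$. Every link enforces heredity, and Lemma 1 shows that convexity of the block updates leads to this form. The *blind set* of a link is

$$
\mathcal B=\{u\ne0:\operatorname{rank}A(u)<m\}.
$$

We call the link *complete* if $\mathcal B$ is empty. Equivalently, (2) then reaches every hereditary parameter.

### 1.3. Toy example

Take $m=1$ and the weak heredity rule of `sail`. The regression function $X_E-X_1+X_EX_1$ has both main effects, yet it cannot be represented, because $\beta+\theta_1=0$.

Now take strong heredity and $k=m$. For $m=2$ we can regard $u_j$ and $\gamma_j$ as complex numbers and multiply them. This link is complete. For $m=3$ no link is complete: $\det A(u)$ is an odd function of $u$, so it vanishes somewhere on every great circle. Quaternion multiplication repairs this at the price of a fourth multiplier.

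A blind set can have measure zero and still slow the estimator down. Heuristically, at distance $t$ from it the multiplier has size $1/t$, so a penalty of level $\mu$ on the multiplier biases the main effects by about $\mu/t^2$. The average effect depends on how much volume lies near the blind set. Section 3 makes this precise.

### 1.4. Related work

Choi et al. (2010) and Bhatnagar et al. (2023) study the oracle property of Fan and Li (2001) at parameters that their rules can represent. She et al. (2018) mention a quadratic rule for weak heredity, which gives up block convexity. Convex hierarchical penalties avoid reparametrization altogether (Radchenko and James, 2010; Bien et al., 2013; She et al., 2018), and Ye and Yang (2019) give minimax rates under heredity. To our knowledge, the possible reparametrizations of grouped interactions have not been compared before.

Nonsingular bilinear maps are a classical subject (Hopf, 1941; Stiefel, 1941; Shapiro, 2000), and we prove nothing new about their existence. Wang and Xu (2019) relate them to measurement numbers in phase retrieval. Ellis (2013) uses topology to bound from below the dimension of the set of data at which a statistical method is unstable.

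Our risk bound has two steps: noise forces a minimal penalty, and that penalty creates bias. Bellec (2018) develops this pattern for convex estimators, and Pathak and Ma (2024) prove lower bounds for the lasso under oracle tuning. What is new here is the connection between heredity and nonsingular maps, a bias inequality that holds at every stationary point near a blind set, and the resulting exact rates.

Section 2 describes the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Computation

### 2.1. Blockwise coordinate descent

Let $\Phi=(\beta,\theta_1,\dots,\theta_p,\gamma_1,\dots,\gamma_p)$, and define $\eta(\Phi)$ by (2). For $\lambda>0$, $\alpha\in(0,1)$ and positive weights, the `sail` objective becomes

$$
Q(\Phi)=\frac1{2n}\|Y-Z\eta(\Phi)\|^2+\lambda(1-\alpha)\Big(w_E|\beta|+\sum_jw_j\|\theta_j\|\Big)+\lambda\alpha\sum_jw_{jE}\|\gamma_j\|. \tag{3}
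$$

We write $\lambda_E=\lambda(1-\alpha)w_E$, $\lambda_j=\lambda(1-\alpha)w_j$ and $\mu_j=\lambda\alpha w_{jE}$ for the *levels* of the groups $\beta$, $\theta_j$ and $\tau_j$.

For any link, minimizing over one of the blocks $\beta,\theta_j,\gamma_j$ is a lasso or group lasso problem. A *stationary point* $\hat\Phi$ is a point that no such update improves. All local and global minimizers are stationary, and a global minimizer exists because $Q$ is continuous and coercive. We write $\hat\eta=\eta(\hat\Phi)$.

**Lemma 1.** *Let Z have full column rank. Let $\tau_j=T(\beta,\theta_j,\gamma_j)$, where T is any function that vanishes when $u_j=0$ and when $\gamma_j=0$. Suppose that, for every Y, the squared loss is convex in each block.*

*(a) Under strong heredity, $T=A(u_j)\gamma_j$ with A linear.*

*(b) Under weak heredity, $T=\{A(u_j)+\beta A'(\theta_j)\}\gamma_j$ with $A$ and $A'$ linear. If the loss is jointly convex in $(\beta,\theta_j)$, as it is for the weak rule of `sail`, then $A'=0$. Even when $A'\ne0$, T can reach every hereditary parameter only if a complete link with the same k exists.*

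### 2.2. Links from nonsingular bilinear maps

A bilinear map $\mathbb R^r\times\mathbb R^m\to\mathbb R^k$ is *nonsingular* if it vanishes only when one of its arguments does. The least $k$ for which such a map exists is written $r\#m$. A linear map $A:\mathbb R^r\to\mathbb R^{m\times k}$ has rank $m$ at every $u\ne0$ exactly when $(u,v)\mapsto A(u)^\top v$ is nonsingular. There are two standard constructions.

* **Polynomials.** With $k=m+r-1$, set $(A(u)\gamma)_i=\sum_{l=1}^ru_l\gamma_{i+l-1}$. Then $A(u)^\top v$ lists the coefficients of a product of two polynomials.
* **Division algebras.** Let $q\in\{1,2,4,8\}$ with $q\ge r$, and let $k=q\lceil m/q\rceil$. View $u$ as a real number, complex number, quaternion or octonion. Cut $\gamma$ into pieces of length $q$, multiply each piece by $u$, and keep the first $m$ coordinates.

The next lemma collects known facts in the form we need.

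**Lemma 2.** *Let $d\in\{m,m+1\}$.*

*(a) For $r\le5$ and $q=2^{\lceil\log_2r\rceil}$, we have $r\#m=\min\{m+r-1,\;q\lceil m/q\rceil\}$.*

*(b) $2^{\lceil\log_2d\rceil}\le d\#m\le d+m-1$, with equality on the left when $m\le8$.*

*(c) $d\#m=m$ if and only if $d=m\in\{1,2,4,8\}$.*

*(d) $d\#m\ge2m-O(\log m)$.*

For $k\ge m$, define

$$
\nu=\max\{r\in\{1,\dots,d\}:r\#m\le k\}. \tag{4}
$$

Choose a linear map $A_0:\mathbb R^\nu\to\mathbb R^{m\times k}$ with rank $m$ away from the origin, and let $P$ keep the first $\nu$ coordinates of $u$. Our optimal link is

$$
A^\circ(u)=A_0(Pu). \tag{5}
$$

## 3. Theory

The regularity conditions are stated in Appendix A.1. Condition (C1) asks for fixed dimensions, a fixed link, Gaussian errors, and a Gram matrix with a positive definite limit $\Sigma$. Condition (C2) adds that the groups are asymptotically orthogonal.

**Theorem 1 (Size of the blind set).** *A complete link with k multipliers exists if and only if $k\ge d\#m$. If $m\le k<d\#m$, the blind set of every link has dimension at least $d-\nu\ge1$, and $A^\circ$ attains this dimension.*

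Completeness decides whether the oracle property extends to all hereditary models. Let $\mathcal A$ be the set of nonzero groups of $\eta^*$. Let $a_n$ be the largest level on $\mathcal A$, and $b_n$ the smallest level off $\mathcal A$. The tuning conditions of Bhatnagar et al. (2023) are

$$
\sqrt n\,a_n\to0,\qquad\sqrt n\,b_n\to\infty. \tag{6}
$$

For random levels, these limits are taken in probability.

**Theorem 2 (Oracle property).** *Assume (C1) and (6).*

*(a) Suppose the link is complete. At every hereditary $\eta^*$, any sequence of global minimizers selects exactly $\mathcal A$ with probability tending to one, and*
$$\sqrt n(\hat\eta_{\mathcal A}-\eta^*_{\mathcal A})\xrightarrow{d}N(0,\sigma^2\Sigma_{\mathcal{AA}}^{-1}).$$

*(b) Suppose the link is not complete. There is a hereditary $\eta^*$ with $\tau_1^*\ne0$ at which a sequence of stationary points can be both selection consistent and $\sqrt n$-consistent only if $\mu_1=O_P(n^{-3/2})$.*

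For example, take $\alpha$ fixed, $\lambda$ non-random, and the usual adaptive weights, namely the reciprocal group norms of the least squares estimate. At the parameter in (b), which has $\tau_2^*=0$, condition (6) forces $n\lambda\to\infty$, while $\mu_1$ has the order of $\lambda$. So no sequence of stationary points has the oracle property there.

We turn to rates. Let $\mathcal H$ be the set of $\eta$ whose groups all have norm at most 2 and which satisfy $\|u_j\|\ge1$ whenever $\tau_j\ne0$. Let $\pi$ be the uniform distribution on

$$
\mathcal H_1=\{\eta\in\mathcal H:\|u_1\|\ge1,\ \tau_2=\dots=\tau_p=0\}.
$$

The worst-case and average risks are

$$
R_{\max}=\sup_{\eta^*\in\mathcal H}\mathbb E\|\hat\eta-\eta^*\|^2,\qquad
R_{\rm ave}=\int\mathbb E\|\hat\eta-\eta^*\|^2\,d\pi(\eta^*).
$$

We call an estimator *selective* if it has the following two properties.

1. It comes from a stationary point of (3) with unit weights. The pair $(\lambda,\alpha)$ and the stationary point may be chosen in any measurable way, using the data and even $\eta^*$.
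2. For all large $n$ and all $\eta^*\in\mathcal H$, with probability at least 1/2 it has $\hat\tau_j=0$ for every $j$ with $\tau_j^*=0$.

Define

$$
\varphi_n(\nu)=\begin{cases}n^{-(2+\nu)/6},&\nu=1,2,3,\\ n^{-1}\log n,&\nu=4,\\ n^{-1},&\nu\ge5.\end{cases}
$$

**Theorem 3 (Lower bound).** *Assume (C1) and (C2). For every link with k multipliers there is $c>0$ such that every selective estimator satisfies the following for large n.*

*(a) If $k<m$, then $R_{\rm ave}\ge c$.*

*(b) If $m\le k<d\#m$, then*
$$R_{\max}\ge c\,n^{-1/3},\qquad R_{\rm ave}\ge c\,\varphi_n(\nu).$$
*The first bound holds at a single parameter that does not depend on n.*

**Theorem 4 (Matching upper bound).** *Assume (C1) and (C2), and let $k\ge m$ and $\epsilon\in(0,1/2]$. Use the link $A^\circ$, unit weights, $\alpha=1/2$ and $\lambda=2K/\sqrt n$, where $K=K(\epsilon)$ is a large constant. For large n and every $\eta^*\in\mathcal H$, any measurable choice of global minimizer has no false interaction with probability at least $1-\epsilon$. If $k<d\#m$, then*
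$$R_{\max}\le C\,n^{-1/3},\qquad R_{\rm ave}\le C\,\varphi_n(\nu).$$
*If $k\ge d\#m$, then $R_{\max}\le C/n$.*

The rates distinguish values of $\nu$ only up to 5, so Lemma 2(a) makes them explicit for all $m$ and $k$. For the same reason, when $k<d\#m$ we may replace $\nu$ by $\min(\nu,5)$ in (5) without changing the proof of Theorem 4. The two constructions of Section 2.2 then suffice. The case $k=m$, which has no redundant parameters, follows at once.

**Corollary 1.** *Assume (C1) and (C2), and let $k=m$. Under strong heredity with $m\in\{1,2,4,8\}$, a selective estimator attains $R_{\max}=O(n^{-1})$. In every other case, the best order of $R_{\max}$ over all links and selective estimators is $n^{-1/3}$, and the best order of $R_{\rm ave}$ is*

$$
\begin{cases}n^{-1/2},&m\text{ odd},\\ n^{-2/3},&m\equiv2\pmod4,\\ n^{-1}\log n,&m\equiv4\pmod8,\\ n^{-1},&m\equiv0\pmod8.\end{cases}
$$

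| $m$ | Least $k$, strong | Least $k$, weak | $R_{\rm ave}$, strong | $R_{\rm ave}$, weak |
|---|---|---|---|---|
| 1 | 1 | 2 | $n^{-1}$ | $n^{-1/2}$ |
| 2 | 2 | 4 | $n^{-1}$ | $n^{-2/3}$ |
| 3 | 4 | 4 | $n^{-1/2}$ | $n^{-1/2}$ |
| 4 | 4 | 8 | $n^{-1}$ | $n^{-1}\log n$ |
| 5 | 8 | 8 | $n^{-1/2}$ | $n^{-1/2}$ |
| 6 | 8 | 8 | $n^{-2/3}$ | $n^{-2/3}$ |
| 7 | 8 | 8 | $n^{-1/2}$ | $n^{-1/2}$ |
| 8 | 8 | 16 | $n^{-1}$ | $n^{-1}$ |

**Table 2.** The least number of multipliers in a complete link, and the best order of the average risk when $k=m$.

All five regimes occur for $m=9$. Taking $k=9,10,11,12,13$ gives the average rates $n^{-1/2}$, $n^{-2/3}$, $n^{-5/6}$, $n^{-1}\log n$ and $n^{-1}$. The worst-case rate remains $n^{-1/3}$ for all $9\le k\le15$.

## 4. Discussion

The reparametrization behind `sail` can be extended to all hereditary models while keeping its convex block updates and the oracle property. Doing so takes exactly $d\#m$ multipliers, which is nearly $2m$ for large bases. The polynomial link with $k=d+m-1$ always suffices. For the parametric rate on average, $m+4$ multipliers are enough under (C1) and (C2).

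The lower bounds also apply to the original method. For $m\ge2$, its single multiplier is a substantive assumption about the shape of the interaction, and Theorem 3(a) applies once that assumption is dropped. For $m=1$, every selective version of its weak heredity estimator has worst-case risk at least $cn^{-1/3}$ and average risk at least $cn^{-1/2}$. The two-multiplier rule $\tau_j=\gamma_{j1}\theta_j+\gamma_{j2}\beta$ reduces both to $O(n^{-1})$.

Our results have several limitations. The dimensions and the link do not vary with $n$, and the constants depend on them. The exact rates need (C2) and unit weights, although Theorem 2 needs neither. The lower bounds concern objective (3), so they do not cover convex hierarchical penalties, non-convex penalties on the multipliers, or non-bilinear rules such as $\tau_j=\|u_j\|\gamma_j$. Finally, we do not evaluate $d\#m$ exactly for general $m$, which is a classical problem in topology.

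## A. Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $B^+$ is the Moore–Penrose inverse of $B$. We write

$$
L=\max_{\|u\|=1}\|A(u)\|,\qquad\Sigma_n=Z^\top Z/n,\qquad\xi=Z^\top\varepsilon/n,\qquad\delta=\|\hat\eta-\eta^*\|,
$$

$$
g=Z^\top(Y-Z\hat\eta)/n=\xi-\Sigma_n(\hat\eta-\eta^*). \tag{7}
$$

The subscripts $E$, $j$ and $jE$ mark the groups of $\beta$, $\theta_j$ and $\tau_j$. Facts about the dimension of semialgebraic sets can be found in Bochnak et al. (1998).

### A.1. Regularity Conditions

**(C1)** The integers $p\ge2$, $m$, $k$ and the link are fixed. The design is non-random, $\Sigma_n$ converges to a positive definite matrix $\Sigma$, and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$.

**(C2)** $\Sigma$ is block diagonal with respect to the $2p+1$ groups, and $\|\Sigma_n-\Sigma\|\le\kappa n^{-1/2}$ for a constant $\kappa$.

Condition (C2) is the fixed-design version of independent covariates and a centered, randomized exposure. The basis within a group need not be orthogonal.

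### A.2. Lemma 1 proof

Replace $Y$ by $\pm tY$ in the loss, drop the constant term, divide by $t$, and let $t\to\infty$. Both of $\pm Y^\top Z\eta(\Phi)$ are then convex in each block, so they are affine in each block. Since $Z$ has full column rank, $T$ is affine in each of its three arguments, and hence is a sum of multilinear terms.

The vanishing conditions remove every term without $\gamma_j$, and the term in $\gamma_j$ alone. Under strong heredity they also remove every term that lacks $\beta$ or $\theta_j$. This gives the stated forms. Joint convexity makes $T$ jointly affine in $(\beta,\theta_j)$ by the same argument, so in that case $A'=0$.

For the last claim, suppose that $N(\theta,\beta)=A(\theta,\beta)+\beta A'(\theta)$ has rank $m$ at every nonzero $(\theta,\beta)$. Then $A(\theta,0)$ has rank $m$ on the unit sphere. By compactness, so does $A(\theta,0)+\epsilon A'(\theta)$ for some $\epsilon>0$. Consider the linear map

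$$
\tilde A(\theta,t)=A(\theta,\epsilon t)+\epsilon A'(\theta).
$$

It has rank $m$ when $t=0$ and $\theta\ne0$. When $t\ne0$ it equals $tN(\theta/t,\epsilon)$, which also has rank $m$. So $\tilde A$ is a complete link. □

### A.3. Lemma 2 proof

We use the theorem of Hopf (1941) and Stiefel (1941): *if $r\#m\le k$, then $\binom ki$ is even whenever $k-m<i<r$.* We also use Lucas's theorem, by which $\binom ki$ is odd exactly when every binary digit of $i$ is at most the corresponding digit of $k$. Clearly $r\#m\ge\max(r,m)$. All upper bounds below come from Section 2.2.

(a) Suppose that $r\#m\le k$ and that $k$ is below the stated minimum. Let $i=k\bmod q$. Then $\binom ki$ is odd, and $k-i=q\lfloor k/q\rfloor<m$. If $i<r$, this contradicts the Hopf–Stiefel theorem. Otherwise $r\le i<q$, so $r\in\{3,5\}$ and $r-1=q/2$. Then $\binom k{r-1}$ is odd and $k-m<r-1$, which is again a contradiction.

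(b) The case $d=1$ is trivial. Otherwise let $q=2^{\lceil\log_2d\rceil}$, so that $d>q/2$ and $m\ge q/2$. If $k=d\#m<q$, then $q/2<k<q$. Thus $\binom k{q/2}$ is odd while $k-m<q/2<d$, a contradiction. For $d\le8$ the division algebra construction attains $q$. For $(d,m)=(9,8)$ the polynomial construction does.

(c) Equality requires $d=m$. A nonsingular bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ exists exactly for $m=1,2,4,8$ (Bott and Milnor, 1958; Kervaire, 1958).

(d) If $m\#m\le k$ and $k>m$, then $\mathbb{RP}^{m-1}$ immerses in $\mathbb R^{k-1}$ (Ginsburg, 1963). Davis (1984) proved that $\mathbb{RP}^{2(l+s-1)}$ does not immerse in $\mathbb R^{4l-2s}$, where $s$ is the number of ones in the binary expansion of $l$. For large $m$ take $l=\lfloor m/2-\log_2m\rfloor$. Then $s\le\log_2m$ and $2(l+s-1)\le m-1$. Hence

$$
d\#m\ge m\#m>4l-2s\ge2m-6\log_2m-4.\qquad\square
$$

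### A.4. Theorem 1 proof

The first claim is the equivalence noted at the start of Section 2.2.

Let $m\le k<d\#m$, so that $\nu<d$. Suppose that the semialgebraic set $\mathcal B_0=\mathcal B\cup\{0\}$ has dimension at most $d-\nu-1$. Consider

$$
W=\{(G,x)\in\mathbb R^{d\times(\nu+1)}\times\mathbb R^{\nu+1}:\|x\|=1,\ Gx\in\mathcal B_0\}.
$$

For each unit vector $x$, the linear map $G\mapsto Gx$ is onto and has a kernel of dimension $d\nu$. Therefore

$$
\dim W\le\nu+d\nu+(d-\nu-1)<d(\nu+1).
$$

Some matrix $G$ thus lies outside the projection of $W$. For this $G$, the matrix $A(Gx)$ has rank $m$ at every $x\ne0$. This gives $(\nu+1)\#m\le k$, contrary to (4).

So $\dim\mathcal B_0\ge d-\nu\ge1$, and removing the origin does not change the dimension. The blind set of $A^\circ$ is $\ker P\setminus\{0\}$, which has dimension $d-\nu$. □

### A.5. Subgradient equations and two error bounds

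Under strong heredity, put $J(x)=\hat\beta x$ and $z_j=\hat\theta_j$. Under weak heredity, put $J(x)=(x,0)$ and $z_j=(0,1)$. These are the derivatives of $u_j$ with respect to $\theta_j$ and $\beta$. A stationary point satisfies

$$
A(\hat u_j)^\top g_{jE}=\mu_js_{jE}, \tag{8}
$$

$$
g_j^\top x+g_{jE}^\top A(J(x))\hat\gamma_j=\lambda_js_j^\top x\quad\text{for all }x\in\mathbb R^m, \tag{9}
$$

$$
g_E+\sum_jg_{jE}^\top A(z_j)\hat\gamma_j=\lambda_Es_E. \tag{10}
$$

Here $s_{jE}$, $s_j$ and $s_E$ are subgradients of the norm at $\hat\gamma_j$, $\hat\theta_j$ and $\hat\beta$. Taking the inner product of (8) with $\hat\gamma_j$ gives

$$
g_{jE}^\top\hat\tau_j=\mu_j\|\hat\gamma_j\|. \tag{11}
$$

In particular, $\hat\tau_j=0$ implies $\hat\gamma_j=0$.

The first bound says that a stationary point near the blind set requires a very small penalty on the multiplier.

**Lemma 3.** *Let $\hat\Phi$ be stationary, with $\hat\tau_j=0$ for $j\ge2$ and $\|\hat\tau_1\|\le2$. Under strong heredity, assume also that $|\hat\beta|\ge1/2$. Let $u^0\in\mathbb R^d$, a unit vector v and a constant $M\ge1$ satisfy*
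$$v^\top A(u^0)=0,\qquad v^\top\hat\tau_1\ge1/2,\qquad\|A(u^0)^+\|\le M.$$
*Put $h=\hat u_1-u^0$. Under strong heredity let $\ell=\lambda_1$. Under weak heredity write $h=(h_\theta,h_\beta)$ and let $\ell=\lambda_11\{h_\theta\ne0\}+\lambda_E1\{h_\beta\ne0\}$. If $\|h\|\le1/(10ML)$, then*
$$\mu_1\le(20ML^2+8L)\,\|h\|^2(\|g\|+\ell).$$

*Proof.* Write $B=A(u^0)$, $D=\|h\|$ and $G=2(\|g\|+\ell)$. By (11), $\hat\gamma_j=0$ for $j\ge2$.

Under strong heredity, use (9) with $j=1$ and $x=h/\hat\beta$. Under weak heredity, use it with $x=h_\theta$ and add $h_\beta$ times (10). In both cases,

$$
|g_{1E}^\top A(h)\hat\gamma_1|\le GD. \tag{12}
$$

Since $v^\top B=0$, we have $1/2\le v^\top A(h)\hat\gamma_1$, and so

$$
1\le2LD\|\hat\gamma_1\|. \tag{13}
$$

Now $B=A(\hat u_1)-A(h)$. Hence (8) and (13) give

$$
\|B^\top g_{1E}\|\le\mu_1+LDG,\qquad\|B\hat\gamma_1\|\le2+LD\|\hat\gamma_1\|\le5LD\|\hat\gamma_1\|.
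$$

Using $B=BB^+B$ together with (11)–(13), we obtain

$$
\begin{aligned}
\mu_1\|\hat\gamma_1\|&=(B^\top g_{1E})^\top B^+(B\hat\gamma_1)+g_{1E}^\top A(h)\hat\gamma_1\\
&\le\{5MLD(\mu_1+LDG)+2LGD^2\}\|\hat\gamma_1\|.
\end{aligned}
$$

Divide by $\|\hat\gamma_1\|$, which is positive by (13). Since $5MLD\le1/2$, we get $\mu_1\le(10ML^2+4L)GD^2$. □

The second bound controls global minimizers. Let $P$ be a coordinate projection such that the $m$th singular value of $A(u)$ is at least $c_0\|Pu\|$ for all $u$, with $c_0>0$. By compactness and homogeneity this holds for the link (5). It also holds for any complete link, with $P=I$.

**Lemma 4.** *Assume (C1), and let $t\in(0,1]$. Let $\bar\eta$ satisfy $\|\bar\eta\|\le R$, and $\|P\bar u_j\|\ge t$ whenever $\bar\tau_j\ne0$. Suppose the levels of the nonzero groups of $\bar\eta$ are at most a. For large n, every global minimizer satisfies*
$$\delta\le C\big(\|\xi\|+\|\bar\eta-\eta^*\|+a/t^2\big),$$
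*where C depends only on R, p, $\Sigma$ and the link.*

*Proof.* Put $e=\|\hat\eta-\bar\eta\|$. Let $\bar\gamma_j=A(\bar u_j)^+\bar\tau_j$, the shortest multiplier that represents $\bar\tau_j$, and let $\bar\Phi$ be the resulting parameter. We claim that

$$
\|\bar\gamma_j\|-\|\hat\gamma_j\|\le Ce/t^2. \tag{14}
$$

Since $\|\bar\gamma_j\|\le R/(c_0t)$, this is clear if $e\ge1$ or $\|\hat\gamma_j\|\ge\|\bar\gamma_j\|$. Otherwise $\bar\tau_j\ne0$, $\|\hat u_j-\bar u_j\|\le Ce$ and $\|\hat\gamma_j\|\le C/t$. The vector

$$
\gamma'=\hat\gamma_j+A(\bar u_j)^+\{\bar\tau_j-\hat\tau_j+A(\hat u_j-\bar u_j)\hat\gamma_j\}
$$

satisfies $A(\bar u_j)\gamma'=\bar\tau_j$. So $\|\bar\gamma_j\|\le\|\gamma'\|\le\|\hat\gamma_j\|+Ce/t^2$, which proves (14).

The zero groups of $\bar\eta$ carry no penalty in $Q(\bar\Phi)$. Thus $Q(\hat\Phi)\le Q(\bar\Phi)$ and (14) give

$$
\tfrac12(\hat\eta-\bar\eta)^\top\Sigma_n(\hat\eta-\bar\eta)\le\|\xi-\Sigma_n(\bar\eta-\eta^*)\|\,e+Cae/t^2.
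$$

The left side is at least $ce^2$ for large $n$. The triangle inequality finishes the proof. □

### A.6. Theorem 2 proof

(a) Apply Lemma 4 with $P=I$ and $\bar\eta=\eta^*$. Heredity provides a fixed $t>0$. Hence $\delta=O_P(n^{-1/2})$, and $\|g\|=O_P(n^{-1/2})$ by (7). The statements that follow hold with probability tending to one.

If $\tau_j^*=0$, then (11) gives $b_n\|\hat\gamma_j\|\le L\|\hat u_j\|\,\|g\|\,\|\hat\gamma_j\|$. By (6), $\hat\gamma_j=0$.

If $\tau_j^*\ne0$, the $m$th singular value of $A(\hat u_j)$ is bounded below, so (8) gives $\|g_{jE}\|\le Ca_n$. Equation (8) also places $\hat\gamma_j$ in the row space of $A(\hat u_j)$. Therefore $\hat\gamma_j=A(\hat u_j)^+\hat\tau_j$, which is bounded.

It follows that every term of (9) and (10) that contains a multiplier is $o_P(n^{-1/2})$, uniformly over unit vectors $x$. A nonzero estimate of a null main effect would therefore imply $b_n\le\|g\|+o_P(n^{-1/2})$, an event whose probability tends to zero. Nonzero groups are retained by consistency. So the selected set is $\mathcal A$.

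The same equations show that $g_{\mathcal A}=o_P(n^{-1/2})$. By (7),

$$
(\Sigma_n)_{\mathcal{AA}}\sqrt n(\hat\eta_{\mathcal A}-\eta^*_{\mathcal A})=\sqrt n\,\xi_{\mathcal A}+o_P(1).
$$

Since $\sqrt n\,\xi\sim N(0,\sigma^2\Sigma_n)$, the limit law follows.

(b) Take $u^0\in\mathcal B$ and a unit vector $v$ with $v^\top A(u^0)=0$. Let $u_1^*=u^0$, with $\beta^*=1$ under strong heredity. Let $\tau_1^*=v$, and set all groups with $j\ge2$ to zero.

Suppose a sequence of stationary points is selection consistent and has $\delta=O_P(n^{-1/2})$. With probability tending to one, Lemma 3 applies and $\|h\|\le C\delta$. Correct selection makes $h$ vanish on any null parent, so $\ell\le a_n$. Hence

$$
\mu_1\le C\delta^2(\|g\|+a_n)=O_P(n^{-3/2}).\qquad\square
$$

### A.7. Theorem 3 proof

(a) The attainable triples $(\beta,\theta_1,A(u_1)\gamma_1)$ form a semialgebraic subset of $\mathbb R^{1+2m}$ of dimension at most $1+m+k<1+2m$. Its closure has the same dimension, and so has measure zero. The $\pi$-average of the squared distance to this set is therefore a positive constant, which bounds $R_{\rm ave}$ from below.

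(b) For $t\ge0$, define

$$
\psi_n(t)=\min\{n^{-1/3},\,n^{-1}t^{-4}\}=\frac4n\int_{n^{-1/6}}^\infty x^{-5}\,1\{t\le x\}\,dx. \tag{15}
$$

*Step 1: a smooth piece of the blind set.* The set $\mathcal B$ is a finite union of semialgebraic cones on each of which $A$ has constant rank. By Theorem 1, one of them contains a smooth submanifold of dimension $d-\nu$. After rescaling, this submanifold passes through a point $u^\dagger$ of norm 3/2. Let $S$ be a small closed disc around $u^\dagger$ in it.

Because the rank is constant, $A(u)^+$ and the projection $I-A(u)A(u)^+$ are continuous on $S$. So $\|A(u)^+\|\le M$ on $S$ for some $M\ge1$. After shrinking $S$, we can choose unit vectors $v(u)$ with

$$
v(u)^\top A(u)=0,\qquad v(u)^\top v(u^\dagger)\ge7/8\qquad(u\in S).
$$

Define a parameter $\eta^\dagger$ as follows. Its first parent vector is $u^\dagger$, with $\beta^\dagger=1$ under strong heredity, and $\tau_1^\dagger=v(u^\dagger)$. Choose $\theta_2^\dagger$ with $0<\|\theta_2^\dagger\|<2$ and $A(u_2^\dagger)\ne0$. This is possible because $\theta_2\mapsto A(u_2)$ is a non-constant affine map. All remaining groups are zero.

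The point $\eta^\dagger$ lies in the relative interior of $\mathcal H_1$. Let $U$ be the ball of radius $\rho$ around it in $\mathcal H_1$. We choose $\rho$ last, and the constants in Steps 2 and 3 up to (18) do not depend on it.

*Step 2: selection forces a penalty.* Since $\sqrt n\,\xi\sim N(0,\sigma^2\Sigma_n)$ and $A(u_2^\dagger)\ne0$, there is a constant $K$ such that the event

$$
\sqrt n\|\xi\|\le K,\qquad\sqrt n\|A(u_2^\dagger)^\top\xi_{2E}\|\ge2/K
$$

has probability at least 3/4 for large $n$. Fix $\eta^*\in U$, and let $\mathcal F$ be the intersection of this event with $\{\hat\tau_j=0\text{ for all }j\ge2\}$. The estimator is selective, so $\Pr(\mathcal F)\ge1/4$.

Work on $\mathcal F$, and suppose that $\delta\le\rho$. Then $\|\hat\eta-\eta^\dagger\|\le2\rho$. Since $\hat\tau_2=\tau_2^*$, equation (7) and (C2) give $\|g_{2E}-\xi_{2E}\|\le\kappa\rho n^{-1/2}$. The weights are equal, so (8) yields, for small $\rho$,

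$$
\mu_1=\mu_2\ge\|A(\hat u_2)^\top g_{2E}\|\ge(2/K-C\rho)n^{-1/2}\ge n^{-1/2}/K. \tag{16}
$$

Also $\hat\gamma_2=0$ and $\hat\theta_2\ne0$, so (9) gives

$$
\lambda_E=\lambda_1=\lambda_2=\|g_2\|\le\|g\|\le C(\delta+n^{-1/2}). \tag{17}
$$

*Step 3: the penalty forces an error.* Let $t=t(\eta^*)$ be the distance from $u_1^*$ to $S$, attained at $u^0$. Then $t\le C\rho$ and $\|\hat u_1-u^0\|\le t+C\delta$. Moreover $v(u^0)^\top\hat\tau_1\ge7/8-2\rho$. For small $\rho$ all the hypotheses of Lemma 3 hold. Combining that lemma with (16) and (17) gives

$$
n^{-1/2}\le C_1(t+\delta)^2(\delta+n^{-1/2}). \tag{18}
$$

Fix $\rho$ so small that also $C_1(t+\delta)^2\le1/2$. Then

$$
n^{-1/2}\le2C_1(t+\delta)^2\delta.
$$

If $\delta\ge t$, this gives $\delta\ge cn^{-1/6}$. If $\delta<t$, it gives $\delta\ge cn^{-1/2}/t^2$. So $\delta^2\ge c\,\psi_n(t)$. After reducing $c$, the same bound holds trivially when $\delta>\rho$. Since $\Pr(\mathcal F)\ge1/4$,

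$$
\mathbb E\delta^2\ge c\,\psi_n(t(\eta^*))\qquad\text{for all }\eta^*\in U. \tag{19}
$$

At $\eta^*=\eta^\dagger$ we have $t=0$, which proves the bound on $R_{\max}$.

*Step 4: averaging.* The map $\eta\mapsto u_1$ is a submersion at $\eta^\dagger$, and $S$ is smooth of codimension $\nu$. Hence $\pi(U\cap\{t\le x\})\ge cx^\nu$ for all $x$ below some $x_0>0$. By (15), (19) and Fubini's theorem,

$$
R_{\rm ave}\ge\frac cn\int_{n^{-1/6}}^{x_0}x^{\nu-5}\,dx\ge c\,\varphi_n(\nu).\qquad\square
$$

### A.8. Theorem 4 proof

Choose $K_1$ such that $\Pr(\sqrt n\|\xi\|\le K_1)\ge1-\epsilon$ for large $n$, and fix $K\ge10L(K_1+\kappa)$. All levels equal $K/\sqrt n$. For $\eta^*\in\mathcal H$, let $t$ be the minimum of 1 and the numbers $\|Pu_j^*\|$ over those $j$ with $\tau_j^*\ne0$.

*Risk.* If $t\ge n^{-1/6}$, Lemma 4 with $\bar\eta=\eta^*$ gives $\delta\le C(\|\xi\|+n^{-1/2}t^{-2})$.

If $t<n^{-1/6}$, form $\bar\eta$ from $\eta^*$ by moving the first coordinate of each $\theta_j^*$ away from zero by $2n^{-1/6}$. Some interaction is nonzero in this case, so $|\beta^*|\ge1/2$ under strong heredity. Under either form of heredity we therefore have $\|P\bar u_j\|\ge n^{-1/6}$ for all $j$. Lemma 4 then gives $\delta\le C(\|\xi\|+n^{-1/6})$.

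In both cases, uniformly over $\mathcal H$,

$$
\delta^2\le C\{\|\xi\|^2+\psi_n(t)\}. \tag{20}
$$

Since $\mathbb E\|\xi\|^2=O(1/n)$, we get $R_{\max}\le Cn^{-1/3}$. If $k\ge d\#m$, then $P=I$ and $t=1$, so $R_{\max}\le C/n$.

For $x<1$, the event $t\le x$ confines $\nu$ coordinates of $\eta^*\in\mathcal H_1$ to a ball of radius at most $2x$. Hence $\pi(t\le x)\le\min(1,Cx^\nu)$ for all $x>0$. By (15) and (20),

$$
R_{\rm ave}\le\frac Cn\Big(1+\int_{n^{-1/6}}^1x^{\nu-5}\,dx\Big)\le C\varphi_n(\nu).
$$

*Selection.* Work on the event $\sqrt n\|\xi\|\le K_1$. For large $n$, (20) gives $\delta\le1$, and hence $\|\hat u_j\|\le9$. Let $\tau_j^*=0$. By (7) and (C2), the vector $g_{jE}$ differs from $-\Sigma_{jE,jE}\hat\tau_j$ by at most $(K_1+\kappa)n^{-1/2}$ in norm. Since $\Sigma_{jE,jE}$ is positive definite, (11) gives

$$
K\|\hat\gamma_j\|=\sqrt n\,g_{jE}^\top\hat\tau_j\le(K_1+\kappa)\|\hat\tau_j\|\le9L(K_1+\kappa)\|\hat\gamma_j\|.
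$$

By the choice of $K$, this forces $\hat\gamma_j=0$, and so $\hat\tau_j=0$. □
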